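\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\lr}{\prec_{\mathrm{lr}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\smallskip\noindent}

\begin{document}
\title[The price of the indemnity constraint]{The price of the indemnity constraint\\ in multi-line optimal reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

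\begin{abstract}
A reinsurer never pays more than the claim. For one risk and a convex cost, this indemnity constraint can be dropped once the reinsured distribution is fixed, which turns the reinsurance problem into classical optimal transport. We study how far this reduction extends to $n\geq2$ risks by computing the price of the constraint, that is, the worst-case ratio between the constrained and the unconstrained minimum. Under stochastic dominance alone, the price is infinite for every differentiable strictly convex cost. If both distributions have independent coordinates and the cost is $\|z\|_q^p$ with $1\leq p,q<\infty$, the price is exactly $n^{1-p/q}$ for $p\leq q$, and exactly the moment of order $p/q$ of a $\mathrm{Binomial}(n,1/n)$ variable for $p\geq q$. Under the multivariate likelihood ratio order, we characterize the differentiable convex costs with price one. They include $\|z\|_q^p$ for all $p,q>1$, which extends Caffarelli's monotonicity theorem for the quadratic cost. These results address a question of Acciaio, Albrecher and Garc\'ia Flores.
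\end{abstract}
\maketitle

\section{Introduction}
Since the work of Borch \cite{borch} and Arrow \cite{arrow}, optimal (re)insurance contracts have been sought under the \emph{indemnity constraint}: the amount paid on a claim lies between zero and the size of that claim. Acciaio, Albrecher and Garc\'ia Flores \cite{aag} regard a treaty for $n$ lines of business as a coupling between the distribution $\mu$ of the claims $X$ and the distribution $\nu$ of the reinsured amounts $Y$. After linearizing the risk measure, they first optimize over treaties with a given $\nu$, and then over $\nu$. See \cite{agmp} for a dynamic transport model of reinsurance, and \cite{sw} for further work on the multi-line problems of \cite{aag}.

If the retained amounts $X-Y$ are evaluated by a convex function $h$, the inner problem is
\begin{equation}\tag{R}
\text{minimize }\ \E[h(X-Y)]\quad\text{over }X\sim\mu,\ Y\sim\nu\ \text{ with }Y\leq X.
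\end{equation}
One would like to replace it by the classical optimal transport (OT) problem
\begin{equation}\tag{T}
\text{minimize }\ \E[h(X-Y)]\quad\text{over }X\sim\mu,\ Y\sim\nu.
\end{equation}
For $n=1$ nothing is lost, because the quantile coupling solves (T) and is a treaty whenever any treaty exists. This is the mechanism behind \cite[Proposition 5.4]{aag}. It is pointed out in \cite[Remark 5.5]{aag} that the argument breaks down for $n\geq2$, and the authors ask for conditions on $\nu$ under which the solution of (T), the Gangbo--McCann map \cite{gm}, is a reinsurance contract.

Problem (R) has been studied in its own right: on the line by Nutz \& Wang \cite{nw}, for the quadratic cost with convex constraints by Jimenez \& Santambrogio \cite{js}, and as a directed Wasserstein distance by Ferreira Pinto Jr.\ \cite{fp}. The closest comparison of (R) and (T) that we know is due to Caffarelli \cite{caf}. Using the Monge--Amp\`ere equation, he showed that the optimal map for the \emph{quadratic} cost respects the coordinatewise order when two densities on a cube satisfy the condition of Holley \cite{holley}, also known as the multivariate likelihood ratio order.

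In this paper we measure what is lost in passing from (R) to (T). We normalize $h$ so that $h\geq h(0)=0$, and call the worst-case ratio of the two values over a class of pairs $(\mu,\nu)$ the \emph{price} of the indemnity constraint on that class. Our main results, all for $n\geq2$, are the following.

\emph{(i) Stochastic dominance alone gives no bound.} For every differentiable strictly convex $h$, and every absolutely continuous $\mu$ whose support has an interior point, the ratio is unbounded as $\nu$ varies (Proposition~\ref{prop:infinite}).

\emph{(ii) For independent lines the price can be computed exactly.} If $\mu$ and $\nu$ are both product measures and $h(z)=\|z\|_q^p$ with $1\leq p,q<\infty$, the price is
\begin{equation}\label{eq:kappa}
\kappa_{n,r}=\begin{cases}n^{1-r},& r\leq1,\\[2pt] \E[N_n^r],& r\geq1,\end{cases}
\qquad\text{where } r=\frac pq\ \text{ and }\ N_n\sim\mathrm{Binomial}\Big(n,\frac1n\Big)
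\end{equation}
(Proposition~\ref{prop:exact}). For the second moment of the aggregate retained loss, this is $2-1/n$. The lower bound is approached by identically distributed lines with smooth densities. It cannot be lowered by any finite convex penalty for violating the constraint.

\emph{(iii) Under the likelihood ratio order the constraint is free for a large class of costs.} The class contains every convex cost that is even in each coordinate (Proposition~\ref{prop:lr}). For differentiable $h$, the price under this order is one if and only if $\partial_ih$ vanishes on the face $\{z_i=0\}$ of the orthant, for every $i$. On product pairs, the price is one if and only if $h$ is in addition additive on the orthant (Proposition~\ref{prop:class}).

The lower bound in (ii) rests on a construction in which every treaty has independent retained amounts, while an unconstrained coupling can give them approximately any prescribed dependence. The upper bound needs a decoupling inequality of the type introduced by de la Pe\~na \cite{dlp}. Its best dimension-free constant, a Poisson moment, was found by Makarychev \& Sviridenko \cite{ms}; see also \cite{dya}. We determine the best constant for each $n$.

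The proof of (iii) uses an entropy inequality for $X\vee Y$ and $X\wedge Y$. Inequalities of this kind were proved by Gozlan et al.\ \cite{grst} in discrete settings, and by Madiman, Melbourne \& Roberto \cite{mmr} for the quadratic optimal coupling. We need one for non-quadratic costs, whose optimal maps need not be regular. We obtain it by adapting McCann's proof of displacement convexity \cite{mccann}.

\medskip
\noindent{\bf Notations.} Inequalities between vectors, the maximum $x\vee y$, the minimum $x\wedge y$ and the positive part $z_+$ are taken coordinatewise, and $e_1,\ldots,e_n$ is the standard basis. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. For a random vector $\xi$, we write $\xi^\perp$ for a vector with independent coordinates and the same one-dimensional marginals. We set $H(X)=\int f\log f\,dx$ if $X$ has Lebesgue density $f$, and $H(X)=+\infty$ if it has none. On laws supported in a fixed compact set, $H$ is bounded below and weakly lower semi-continuous.

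\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:lower} proves (i) and (ii). Sections~\ref{sec:lr} and~\ref{sec:class} prove the sufficiency and necessity parts of (iii). Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists questions that remain. The decoupling inequality is proved in the appendix.

\section{Problem formulation}\label{sec:setup}
Throughout, $n\geq2$. A \emph{cost} is a convex function $h:\R^n\to[0,\infty)$ with $h(0)=0$. Any convex function on $\R^n$ becomes a cost after subtracting an affine function, which does not change the solutions of (R) or (T).

\begin{definition}
Let $\mu,\nu$ be probability measures on $\R^n_+$ with finite first moments. A treaty is a coupling $\pi\in\Pi(\mu,\nu)$ concentrated on $\{(x,y)\mid y\leq x\}$. The pair $(\mu,\nu)$ is feasible if the set $\sM(\mu,\nu)$ of treaties is non-empty. We then write
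\[
\cR_h(\mu,\nu)=\min_{\pi\in\sM(\mu,\nu)}\int h(x-y)\,d\pi,\qquad
\cT_h(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int h(x-y)\,d\pi .
\]
The price of the indemnity constraint on a class of pairs is the least $\kappa\geq1$ such that $\cR_h\leq\kappa\,\cT_h$ for all feasible pairs in the class. It is infinite if there is no such $\kappa$.
\end{definition}

Both minima exist in $[0,\infty]$ by weak compactness. By Strassen's theorem \cite{strassen}, feasibility is the usual multivariate stochastic order. We call $(\mu,\nu)$ a \emph{product pair} if both measures are products of their marginals, and a \emph{smooth pair} if both have compactly supported $C^\infty$ densities.

We use three standard facts from OT.
\begin{itemize}
\item[(F1)] If $\cT_h<\infty$, a coupling solves (T) if and only if its support is cyclically monotone for $h(x-y)$ \cite[Theorem 5.10]{villani}.
\item[(F2)] If $h$ is strictly convex, $\mu$ is absolutely continuous and $\cT_h<\infty$, then (T) has a unique solution, and it is induced by a map \cite{gm}, \cite[Theorem 1.17]{sant}.\footnote{The compact case implies the general one. The restriction of an optimal coupling to a compact box is optimal between its own marginals, so every optimal coupling lies on a graph. Uniqueness follows by averaging two optimal couplings.}
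\item[(F3)] On the line, the quantile coupling minimizes $\E[u(X-Y)]$ for every convex $u\geq0$ \cite[Theorem 2.9]{sant}.
\end{itemize}
In the situation of (F2), the Gangbo--McCann map is a reinsurance contract if and only if $\cR_h=\cT_h$. We also use repeatedly that two real random variables with the same law, one almost surely below the other, are almost surely equal.

\begin{definition}
We write $\nu\lr\mu$ (likelihood ratio order) if $\mu$ and $\nu$ have densities $f$ and $g$, with respect to some product $\sigma$ of $\sigma$-finite measures on $\R$, such that
\begin{equation}\label{eq:holley}
f(x)g(y)\leq f(x\vee y)\,g(x\wedge y)\qquad\text{for all }x,y\in\R^n.
\end{equation}
\end{definition}

The next statement lets us pass between discrete and smooth pairs. Its first part is classical \cite{kr}.

\begin{proposition}\label{prop:smooth}
\emph{(a)} If $\nu\lr\mu$ and $\rho$ is a product of log-concave probability densities on $\R$, then the Lebesgue densities of $\mu*\rho$ and $\nu*\rho$ satisfy \eqref{eq:holley}.

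\emph{(b)} Let $(\mu,\nu)$ be feasible with compact supports, $h$ a cost and $\delta>0$. There is a feasible smooth pair $(\tilde\mu,\tilde\nu)$ with
\[
\cT_h(\tilde\mu,\tilde\nu)\leq\cT_h(\mu,\nu)\quad\text{and}\quad\cR_h(\tilde\mu,\tilde\nu)\geq\cR_h(\mu,\nu)-\delta.
\]
It is a product pair if $(\mu,\nu)$ is one, and $\tilde\nu\lr\tilde\mu$ if $\nu\lr\mu$.
\end{proposition}
\begin{proof}
(a) The four functions theorem \cite{ad}, \cite[Theorem 2.1]{kr} states that non-negative measurable functions with $f_1(u)f_2(v)\leq f_3(u\vee v)f_4(u\wedge v)$ for all $u,v$ satisfy $\int f_1d\sigma\int f_2d\sigma\leq\int f_3d\sigma\int f_4d\sigma$. By log-concavity,
\[
\rho(x-u)\rho(y-v)\leq\rho(x\vee y-u\vee v)\,\rho(x\wedge y-u\wedge v),
\]
since in each coordinate the arguments on the right lie between those on the left and have the same sum. Multiply by \eqref{eq:holley} at $(u,v)$ and apply the theorem for fixed $x,y$.

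(b) Convolve both measures with $\rho_t$, the $n$-fold product of a smooth log-concave density supported in $[0,t]$. Adding the same independent noise to $X$ and $Y$ leaves $X-Y$ unchanged. Hence the new pair is feasible and $\cT_h$ does not increase. As $t\to0$, every weak limit point of optimal treaties for the new pairs lies in $\sM(\mu,\nu)$, which gives the bound on $\cR_h$ for small $t$. Products are preserved, and so is the order, by (a).
\end{proof}

\section{Lower bounds on the price}\label{sec:lower}
\subsection{Arbitrary feasible pairs}
If $\mu$ and $\nu$ have the same marginals in all lines but one, a treaty can move mass in only one direction. An unconstrained coupling can instead use the surrounding mass to replace a long move by many short ones.

\begin{proposition}\label{prop:infinite}
Let $h$ be a cost that is differentiable at $0$, with $h(te_1)>0$ for $t>0$. Let $\mu$ be an absolutely continuous law on $\R^n_+$ with finite first moments whose support has an interior point. For every $\kappa>0$, there is a feasible pair $(\mu,\nu)$ with
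\[
\kappa\,\cT_h(\mu,\nu)<\cR_h(\mu,\nu)<\infty.
\]
\end{proposition}
\begin{proof}
Write $x=(x_1,x')$, and take a cube $Q=[t,t+2\ell]\times Q'$ in the support of $\mu$. Set $\theta(x')=\PP(X_1\in[t+\ell,t+2\ell]\mid X'=x')$. Fix $\theta_0>0$ such that $\{x'\in Q'\mid\theta(x')\geq\theta_0\}$ has positive probability. Since $X'$ has no atoms, this set has Borel subsets $B$ of arbitrarily small probability $b>0$. Put
\[
E=[t+\ell,t+2\ell]\times B,\qquad\varepsilon=\mu(E)\in(0,b],\qquad\nu=\law\big(X-\ell1_E(X)e_1\big).
\]
Then $(\mu,\nu)$ is feasible and $\cR_h(\mu,\nu)<\infty$.

\step{Step 1. We have $\cR_h(\mu,\nu)\geq\varepsilon\,h(\ell\theta_0e_1)$.}
Every treaty has $Y'=X'$. Therefore $\E[X_1-Y_1\mid X']=\E[X_1\mid X']-\E[Y_1\mid Y']$ is a function of $X'$ determined by $\mu$ and $\nu$, and equals $\ell\theta(X')1_B(X')$. The claim follows from the conditional Jensen inequality, as $s\mapsto h(se_1)$ is non-decreasing on $\R_+$.

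\step{Step 2. For each integer $K\geq1$ and all small enough $b$, we have
\[
\cT_h(\mu,\nu)\leq\varepsilon(K+1)\max_{\|z\|_\infty\leq5\ell/K}h(z).
\]}
Partition $Q$ into $K^n$ congruent cubes. Each has positive mass, so for small $b$ each of these cubes $D$ satisfies $\mu(D\setminus E)\geq K\varepsilon$. Let $V_0\sim\mu(\cdot\mid E)$ and $V_{K+1}=V_0-\ell e_1$. For $1\leq k\leq K$, sample $V_k$ from $\mu(\cdot\mid D\setminus E)$, where $D$ is the cube containing $V_0-(k/K)\ell e_1$.

The measures $\gamma_k=\varepsilon\law(V_k)$ satisfy $\gamma_0=\mu|_E$ and $\gamma_k\leq K^{-1}\mu|_{Q\setminus E}$ for $1\leq k\leq K$. Hence
\[
\pi=(\Id,\Id)_\#\Big(\mu-\sum_{k=0}^K\gamma_k\Big)+\varepsilon\sum_{k=0}^K\law(V_k,V_{k+1})
\]
is a positive measure. Its marginals are $\mu$ and $\mu-\gamma_0+\gamma_{K+1}=\nu$. Since $\|V_k-V_{k+1}\|_\infty\leq5\ell/K$, the claim follows.

Finally, $h$ has a minimum at $0$ and is differentiable there, so $h(z)=o(\|z\|_\infty)$. The factor multiplying $\varepsilon$ in Step 2 thus tends to zero as $K\to\infty$, while the one in Step 1 is fixed and positive.
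\end{proof}

\subsection{Independent lines}
For a feasible product pair, one can always use the quantile coupling in each line. It is therefore natural to hope that the one-dimensional reduction survives for such pairs. The next result gives the exact extent to which it does.

\begin{proposition}\label{prop:exact}
Let $1\leq p,q<\infty$ and $r=p/q$. For $h(z)=\|z\|_q^p$, the price on product pairs equals the constant $\kappa_{n,r}$ in \eqref{eq:kappa}. Moreover, for every cost that agrees with $\|z\|_q^p$ on $\R^n_+$, the price on smooth product pairs is at least $\kappa_{n,r}$.
\end{proposition}

We begin with the construction behind the lower bound, which applies to every cost.

\begin{proposition}\label{prop:construction}
Let $h$ be a cost, $\xi$ a random vector in $\{0,1\}^n$, and $\delta>0$. There is a feasible smooth product pair with
\[
\cR_h(\mu,\nu)\geq\E[h(\xi^\perp)]-\delta\qquad\text{and}\qquad\cT_h(\mu,\nu)\leq\E[h(\xi)]+\delta.
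\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:smooth}, it suffices to find a finitely supported pair. Fix an integer $m\geq2$ and $0<\varepsilon<1/2$. Let $U$ be uniform on $\{1,\ldots,m\}^n$, and take $U$, $\xi$ and $\xi^\perp$ independent. Let $\mu$ and $\nu$ be the laws of the vectors with coordinates
\begin{equation}\label{eq:XY}
X_i=U_i+\varepsilon(1-\xi^\perp_i),\qquad Y_i=X_i-(1-2\varepsilon)\xi_i^\perp.
\end{equation}
This is a feasible product pair.

\step{Step 1. Under every treaty in $\sM(\mu,\nu)$, the vector $X-Y$ has the law of $(1-2\varepsilon)\xi^\perp$.}
Consider the pairwise disjoint closed intervals
\[
[u-1+2\varepsilon,\,u]\quad\text{and}\quad\{u+\varepsilon\},\qquad u=1,\ldots,m,
\]
numbered from left to right. The $i$-th marginals of $\mu$ and $\nu$ give the same mass to each interval. The first puts this mass on the right endpoint, and the second on the left endpoint. Under any treaty, the number of the interval containing $Y_i$ is at most that of the interval containing $X_i$. These numbers have the same law, so they agree. Thus $X_i-Y_i=(1-2\varepsilon)1_{\{X_i\in\mathbb Z\}}$, and the claim follows because the $X_i$ are independent.

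\step{Step 2. There is a random vector $\zeta$ in $\{0,1\}^n$ such that $U-\zeta$ has the law of $U-\xi^\perp$ and $\PP(\zeta\neq\xi)\leq n/m$.}
Define $\zeta_i$ and $V_i=U_i-\zeta_i$ successively for $i=1,\ldots,n$ by
\[
\zeta_i=\begin{cases}\xi_i,&\text{if }V_j\in\{1,\ldots,m-1\}\text{ for all }j<i,\\ \xi_i^\perp,&\text{otherwise.}\end{cases}
\]
Write $V_{<i}=(V_1,\ldots,V_{i-1})$. We claim that, given $V_{<i}=v$, the variable $\zeta_i$ has the unconditional law of $\xi_i$. If $v\in\{1,\ldots,m-1\}^{i-1}$, then
\[
\{V_{<i}=v\}=\{U_j=v_j+\xi_j\text{ for all }j<i\}.
\]
This event has conditional probability $m^{-(i-1)}$ given any value of $\xi$. It is therefore independent of $\xi$, and $\zeta_i=\xi_i$ on it. For any other $v$ we have $\zeta_i=\xi^\perp_i$, which is independent of $V_{<i}$. This proves the claim.

Since $U_i$ is independent of $(V_{<i},\zeta_i)$, it follows that $V_i$ is independent of $V_{<i}$ and has the law of $U_i-\xi_i^\perp$. Hence $V$ has the required law. In particular $\PP(V_j\in\{0,m\})=1/m$ for each $j$, and $\zeta=\xi$ unless one of these events occurs.

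\step{Step 3. Conclusion.}
In \eqref{eq:XY} we have $\|X-U\|_\infty\leq\varepsilon$ and $\|Y-(U-\xi^\perp)\|_\infty\leq2\varepsilon$. Gluing these two couplings to $(U,U-\zeta)$ gives a coupling of $\mu$ and $\nu$ with $\|X-Y-\zeta\|_\infty\leq3\varepsilon$. As $m\to\infty$ and $\varepsilon\to0$, its cost tends to $\E[h(\xi)]$. By Step 1, $\cR_h(\mu,\nu)$ tends to $\E[h(\xi^\perp)]$.
\end{proof}

The matching upper bound uses the following inequality, proved in Appendix~\ref{app}. Letting $n\to\infty$ in its constant gives the Poisson moment of \cite{ms}.

\begin{proposition}\label{prop:decoupling}
For every random vector $\xi$ in $\R^n_+$ and every $r\geq1$,
\[
\E\Big[\Big(\sum_{i=1}^n\xi_i^\perp\Big)^r\Big]\leq\E[N_n^r]\;\E\Big[\Big(\sum_{i=1}^n\xi_i\Big)^r\Big].
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For the lower bound we apply Proposition~\ref{prop:construction}, using only that $h(z)=(\sum_iz_i)^r$ on $\{0,1\}^n$. If $r\geq1$, take $\xi$ uniform on $\{e_1,\ldots,e_n\}$, as in \cite{ms}. Then $\E[h(\xi)]=1$ and $\E[h(\xi^\perp)]=\E[N_n^r]$. If $r<1$, let $\xi=(1,\ldots,1)$ with probability $\theta$, and $\xi=0$ otherwise. Then
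\[
\frac{\E[h(\xi^\perp)]}{\E[h(\xi)]}\geq\frac{1-(1-\theta)^n}{\theta n^r}\longrightarrow n^{1-r}\qquad\text{as }\theta\to0.
\]

For the upper bound, let $(\mu,\nu)$ be a feasible product pair, and let $Z=X-Y$ for a solution of (T). Using the quantile coupling independently in each line gives a treaty. Let $W$ be its vector of retained amounts. By (F3), $\E[u(W_i)]\leq\E[u(Z_i)]$ for every convex $u\geq0$. Replacing one independent coordinate at a time, we get
\[
\cR_h(\mu,\nu)\leq\E[h(W)]\leq\E[h(Z^\perp)]=\E\Big[\Big(\sum_i\xi_i^\perp\Big)^r\Big],\qquad\text{where }\xi_i=|Z_i|^q.
\]
On the other hand, $\cT_h(\mu,\nu)=\E[(\sum_i\xi_i)^r]$. For $r\geq1$ we conclude by Proposition~\ref{prop:decoupling}. For $r<1$ we use $(\sum_i\xi_i^\perp)^r\leq\sum_i(\xi_i^\perp)^r$ and $\sum_i\xi_i^r\leq n^{1-r}(\sum_i\xi_i)^r$.
\end{proof}

\begin{remark}
Both choices of $\xi$ have equal marginals, so the lines in the examples are independent and identically distributed. The cheap coupling violates the constraint by at most $3\varepsilon$ in each line. This is why the lower bound does not depend on the values of $h$ outside $\R^n_+$.\hfill$\diamond$
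\end{remark}

\section{The likelihood ratio order}\label{sec:lr}
We now give a condition under which the one-dimensional reduction does extend.

\begin{definition}
A cost $h$ is monotone if $h(z_+)\leq h(w)$ whenever $z\leq w$.
\end{definition}

A cost that is even in each coordinate is non-decreasing in each $|z_i|$, and is therefore monotone. Also, every non-decreasing convex $h_0:\R^n_+\to\R$ with $h_0(0)=0$ has the monotone extension $h(z)=h_0(z_+)$. Problem (R) depends only on $h_0$.

\begin{proposition}\label{prop:lr}
Let $h$ be a monotone cost, and let $\mu,\nu$ be laws on $\R^n_+$ with finite first moments and $\nu\lr\mu$. Then some solution of \emph{(T)} is a treaty, so that $\cR_h(\mu,\nu)=\cT_h(\mu,\nu)$. In particular, if $h$ is strictly convex, $\mu$ is absolutely continuous and $\cT_h(\mu,\nu)<\infty$, then the Gangbo--McCann map $T$ satisfies $0\leq T(x)\leq x$ for $\mu$-a.e.\ $x$, and induces the unique optimal treaty.
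\end{proposition}

The plan is to minimize the smaller cost $h((x-y)_+)$, which does not charge for overpayments, and to show by an entropy comparison that a minimizer makes no overpayment. Now $h(z_+)$ is the infimal convolution of $h$ with the function that is $0$ on $-\R^n_+$ and $+\infty$ elsewhere. We therefore first treat infimal convolutions of two smooth functions. When both are multiples of $\|z\|_2^2$, the next statement follows from displacement convexity \cite{mccann}.

\begin{proposition}\label{prop:split}
Let $a,b:\R^n\to\R$ be smooth, with Hessians bounded below by a positive multiple of the identity. Let $c(z)=\min_w\{a(w)+b(z-w)\}$, and let $P(z)$ be the minimizer. Let $\mu,\nu$ have bounded densities with compact support in $\R^n$, and let $(X,Y)$ be their optimal coupling for $c(x-y)$. Then
\[
H\big(X-P(X-Y)\big)+H\big(Y+P(X-Y)\big)\leq H(X)+H(Y).
\]
\end{proposition}
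\begin{proof}
The Legendre transforms $a^*,b^*$ are smooth with positive definite Hessians. The minimizer is characterized by $\nabla a(P(z))=\nabla b(z-P(z))$. Hence $P$ and $c$ are smooth, and this common gradient is $v=\nabla c(z)$. It follows that
\[
P(z)=\nabla a^*(v),\qquad z-P(z)=\nabla b^*(v),\qquad D^2c(z)=\big(D^2a^*(v)+D^2b^*(v)\big)^{-1}.
\]
In particular, $c$ is strictly convex. By \cite[Theorem 1.17]{sant}, $Y=T(X)$ with
\[
T(x)=x-\nabla a^*(\nabla\varphi(x))-\nabla b^*(\nabla\varphi(x)).
\]
Here $\varphi(x)=\min_y\{c(x-y)-\psi(y)\}$ for a continuous $\psi$, the minimum is over a compact set, and it is attained at $y=T(x)$ for $\mu$-a.e.\ $x$. The two random vectors in the statement are $T_a(X)$ and $T_b(X)$, where
\[
T_a(x)=x-\nabla a^*(\nabla\varphi(x)),\qquad T_b(x)=x-\nabla b^*(\nabla\varphi(x)).
\]

\step{Step 1. The maps $T$, $T_a$ and $T_b$ are injective on a set of full $\mu$-measure.}
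For $T$, this follows from (F2) with the roles of $\mu$ and $\nu$ exchanged. Next, let $(x,y)=(x,T(x))$ and $(x',y')=(x',T(x'))$ lie in the support of the coupling, and suppose that $T_a(x)=T_a(x')=u$. Then
\begin{align*}
c(x-y)+c(x'-y')&=a(x-u)+b(u-y)+a(x'-u)+b(u-y')\\&\geq c(x-y')+c(x'-y).
\end{align*}
Cyclical monotonicity forces equality, so $P(x-y')=x-u$. Hence $\nabla a(x-u)=\nabla b(u-y')=\nabla a(x'-u)$, and $x=x'$. Exchanging $a$ and $b$ gives the claim for $T_b$.

\step{Step 2. We have $\det DT_a\cdot\det DT_b\geq\det DT>0$ $\mu$-almost everywhere.}
The function $\varphi$ is locally semiconcave. By Alexandrov's theorem, at almost every $x$ it has a second order expansion with a symmetric Hessian $\Phi$, which is also the approximate differential of $\nabla\varphi$. Put $A=D^2a^*(\nabla\varphi(x))$ and $B=D^2b^*(\nabla\varphi(x))$. The approximate differentials of the three maps are
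\[
DT_a=I-A\Phi,\qquad DT_b=I-B\Phi,\qquad DT=I-(A+B)\Phi.
\]
Since $\varphi-c(\,\cdot-T(x))$ has a maximum at $x$, we have $\Phi\leq(A+B)^{-1}$ as quadratic forms.

We recall the change of variables formula \cite[Lemma 5.5.3]{ags}. Let $f$ be the density of $\mu$, and let $S$ be injective and approximately differentiable on a Borel set of full $\mu$-measure. Then $S_\#\mu$ is absolutely continuous if and only if $\det DS\neq0$ $\mu$-a.e. In that case its density at $S(x)$ is $f(x)/|\det DS(x)|$ for $\mu$-a.e.\ $x$.

Applied to $T$, this shows that $(A+B)^{-1}-\Phi$ is invertible, hence positive definite, $\mu$-a.e. For $s,t\in[0,1]$ put $L=sA+tB$. If $L\neq0$, then $L^{-1}\geq(A+B)^{-1}>\Phi$, so $\det(I-L\Phi)=\det L\,\det(L^{-1}-\Phi)>0$. Thus
\[
F(s,t)=\log\det(I-L\Phi)
\]
is smooth on $[0,1]^2$. The matrix $G=\Phi(I-L\Phi)^{-1}=(I-\Phi L)^{-1}\Phi$ is symmetric, and $\partial_tG=GBG$. Therefore
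\[
\partial_sF=-\tr(GA),\qquad\partial_t\partial_sF=-\tr(GBGA)\leq0,
\]
because $GBG$ and $A$ are positive semidefinite. Integrating over the square and using $F(0,0)=0$ gives $F(1,1)\leq F(1,0)+F(0,1)$, as claimed.

\step{Step 3. Conclusion.}
By Steps 1 and 2 and the change of variables formula, $T_a(X)$ and $T_b(X)$ have densities $f_a$ and $f_b$. With $g$ the density of $\nu$, they satisfy
\[
f_a(T_a(x))\,f_b(T_b(x))\leq f(x)\,g(T(x))\qquad\text{for $\mu$-a.e.\ }x.
\]
Take logarithms and integrate against $\mu$. The integrals are well defined in $(-\infty,\infty]$ because all four laws have compact support.
\end{proof}

\begin{proposition}\label{prop:entropy}
Let $h$ be a strictly convex monotone cost, and let $\mu,\nu$ have bounded densities with compact support in $\R^n$. Some coupling $(X,Y)$ of $\mu$ and $\nu$ that minimizes $\E[h((X-Y)_+)]$ satisfies
\[
H(X\wedge Y)+H(X\vee Y)\leq H(X)+H(Y).
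\]
\end{proposition}
\begin{proof}
Let $\rho_j$ be symmetric smooth mollifiers with supports shrinking to $\{0\}$, and put
\[
a_j(z)=(h*\rho_j)(z)+\frac{\|z\|_2^2}j,\qquad b_j(z)=\frac1j\sum_{i=1}^n\big(e^{jz_i}+z_i^2\big).
\]
Then $a_j\geq h$ and $a_j\to h$ locally uniformly. Let $c_j$ and $P_j$ be as in Proposition~\ref{prop:split}. We claim that
\begin{equation}\label{eq:conv}
P_j(z)\to z_+\quad\text{and}\quad c_j(z)\to h(z_+)\qquad\text{locally uniformly.}
\end{equation}
Let $z^j\to z$ and $w^j=P_j(z^j)$. Since $z^j-z^j_+\leq0$,
\[
h(w^j)+b_j(z^j-w^j)\leq c_j(z^j)\leq a_j(z^j_+)+b_j(z^j-z^j_+)\longrightarrow h(z_+).
\]
A strictly convex function with a minimum has bounded sublevel sets, so $(w^j)$ is bounded. Any limit point $w$ satisfies $h(w)\leq h(z_+)$. It also satisfies $z\leq w$, because $b_j(z^j-w^j)$ stays bounded. By monotonicity and strict convexity, $z_+$ is the unique minimizer of $h$ on $\{w\mid w\geq z\}$. Hence $w^j\to z_+$, and the display then gives $c_j(z^j)\to h(z_+)$. This proves \eqref{eq:conv}.

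Along a subsequence, the $c_j$-optimal couplings $(X^j,Y^j)$ converge in law to a coupling $(X,Y)$. By \eqref{eq:conv}, it minimizes $\E[h((X-Y)_+)]$. Moreover, $X^j-P_j(X^j-Y^j)$ and $Y^j+P_j(X^j-Y^j)$ are uniformly bounded, and converge in law to $X\wedge Y$ and $X\vee Y$. The result follows from Proposition~\ref{prop:split} and the lower semi-continuity of $H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lr}]
We first treat regular data and then approximate.

\step{Step 1. Let $h$ be strictly convex and monotone. Let $\mu,\nu$ be supported on a common closed cube in $\R^n$, on which their Lebesgue densities $f,g$ are continuous, positive and satisfy \eqref{eq:holley}. Then some optimal coupling has $Y\leq X$.}
Take the coupling from Proposition~\ref{prop:entropy}. The vectors $X\vee Y$ and $X\wedge Y$ lie in the cube. Their relative entropies with respect to $\mu$ and $\nu$, respectively, add up to
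\begin{multline*}
H(X\vee Y)+H(X\wedge Y)-\E\big[\log\big(f(X\vee Y)g(X\wedge Y)\big)\big]\\
\leq H(X)+H(Y)-\E\big[\log\big(f(X)g(Y)\big)\big]=0.
\end{multline*}
Relative entropies are non-negative, so both vanish. Thus $X\vee Y$ has the law of $X$, which forces $X\vee Y=X$. For any other coupling $(\tilde X,\tilde Y)$, monotonicity of $h$ now gives
\[
\E[h(\tilde X-\tilde Y)]\geq\E[h((\tilde X-\tilde Y)_+)]\geq\E[h((X-Y)_+)]=\E[h(X-Y)].
\]

\step{Step 2. The general case.}
Convolve $\mu$ and $\nu$ with the centered Gaussian of covariance $I/j$, and condition both on $[-j,j]^n$. The resulting laws converge weakly to $\mu$ and $\nu$. A cube is closed under $\vee$ and $\wedge$, so by Proposition~\ref{prop:smooth}(a) they satisfy the assumptions of Step 1. So does the cost $h_j=h+\|\cdot\|_2^2/j$.

Let $\pi_j$ be the couplings given by Step 1, and pass to a weakly convergent subsequence with limit $\pi$. The set $\{y\leq x\}$ is closed, so $\pi\in\sM(\mu,\nu)$. Each point of the support of $\pi$ is a limit of points of the supports of the $\pi_j$, and $h_j\to h$ locally uniformly. Hence the support of $\pi$ is cyclically monotone for $h(x-y)$. If $\cT_h(\mu,\nu)<\infty$, then $\pi$ solves (T) by (F1), and otherwise every coupling does. The last assertion follows from (F2).
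\end{proof}

\section{The costs for which the constraint is free}\label{sec:class}
Among differentiable costs, the class in Proposition~\ref{prop:lr} cannot be enlarged.

\begin{proposition}\label{prop:class}
Let $h$ be a differentiable cost.
\begin{itemize}
\item[(a)] The price on pairs with $\nu\lr\mu$ is one if and only if $h$ is monotone. This is in turn equivalent to
\begin{equation}\label{eq:face}
\partial_ih(z)=0\qquad\text{for all $i$ and all }z\in\R^n_+\text{ with }z_i=0.
\end{equation}
\item[(b)] The price on product pairs is one if and only if \eqref{eq:face} holds and $h(z)=\sum_ih(z_ie_i)$ for all $z\in\R^n_+$.
\end{itemize}
In either part, if the condition on $h$ fails, then $\cT_h<\cR_h$ for some smooth product pair in the class considered.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:smooth}, finitely supported product pairs suffice as counterexamples. Note that $\nabla h(0)=0$.

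(a) Assume \eqref{eq:face}. For $v\geq0$, convexity gives $\partial_ih(v)\geq\partial_ih(v-v_ie_i)=0$. Hence, for $z\leq w$,
\[
h(w)-h(z_+)\geq\nabla h(z_+)\cdot(w-z_+)=\sum_{i:\,z_i>0}\partial_ih(z_+)(w_i-z_i)\geq0.
\]
So $h$ is monotone. Monotonicity implies price one by Proposition~\ref{prop:lr}.

Now suppose that \eqref{eq:face} fails, say $\partial_1h(w)\neq0$ with $w\geq0$ and $w_1=0$. Let the first marginals of $\mu$ and $\nu$ both be uniform on $\{0,t\}$, where $t>0$. For $j\geq2$, let $\mu_j$ be uniform on $\{0,w_j\}$ and $\nu_j=\delta_0$. This product pair satisfies \eqref{eq:holley} in each coordinate, with counting measures as reference. Its only treaty is $Y=X_1e_1$. The support of this treaty contains $(se_1+w,se_1)$ and $(s'e_1,s'e_1)$ for all $s,s'\in\{0,t\}$. Exchanging the second components of these two points changes their total cost by
\[
h(w+(s-s')e_1)+h((s'-s)e_1)-h(w)=(s-s')\,\partial_1h(w)+o(t).
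\]
For small $t$, one of the choices $s-s'=\pm t$ makes this negative. By (F1), $\cT_h<\cR_h$.

(b) Assume both conditions. Take $Z$ and $W$ as in the proof of Proposition~\ref{prop:exact}. The functions $u_i(t)=h(t_+e_i)$ are convex, so
\[
\E[h(Z)]\geq\E[h(Z_+)]=\sum_i\E[u_i(Z_i)]\geq\sum_i\E[u_i(W_i)]=\E[h(W)].
\]
Hence the price is one. Conversely, \eqref{eq:face} is necessary by the example in (a). If $h$ is not additive on $\R^n_+$, then after relabelling there are $t>0$ and $w\geq0$ with $w_1=0$ such that
\[
d=h(te_1+w)-h(te_1)-h(w)\neq0.
\]
For $\varepsilon>0$, let $\mu_1$ be uniform on $\{0,t+\varepsilon\}$ and $\nu_1$ uniform on $\{0,\varepsilon\}$. For $j\geq2$, let $\mu_j=\delta_{w_j}$ and let $\nu_j$ be uniform on $\{0,w_j\}$. In any treaty for this product pair, $Y_1=\varepsilon$ exactly when $X_1=t+\varepsilon$, so the treaty is unique. Its support contains the points
\[
\omega_{s,s'}=\big(s(t+\varepsilon)e_1+w,\ s\varepsilon e_1+(1-s')w\big),\qquad s,s'\in\{0,1\},
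\]
at which $x-y=ste_1+s'w$. As $\varepsilon\to0$, exchanging the second components of $\omega_{1,1}$ and $\omega_{0,0}$ changes their total cost by $-d+o(1)$. For $\omega_{1,0}$ and $\omega_{0,1}$ the change is $d+o(1)$. One of the two is negative for small $\varepsilon$, so again $\cT_h<\cR_h$.
\end{proof}

\begin{remark}
In the last example, the first line is ordered in the hazard rate order, and all other lines in the likelihood ratio order. Both orders survive convolution with a log-concave density \cite[Sections 1.B and 1.C]{ss}. Thus, for a non-additive cost, the assumption of Proposition~\ref{prop:lr} cannot be weakened to the hazard rate order in each line, even for smooth product pairs.\hfill$\diamond$
\end{remark}

\section{Examples}\label{sec:ex}
\begin{example}
Suppose that the insurer evaluates the aggregate retained loss by its $p$-th moment, $p\geq1$. On treaties, this is the cost $h(z)=\|z\|_1^p$. For $p>1$, the price is infinite on arbitrary feasible pairs, $\E[N_n^p]$ on product pairs, and one on pairs with $\nu\lr\mu$. In particular, the price on product pairs is
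\[
2-\frac1n\quad\text{for }p=2,\qquad 5-\frac6n+\frac2{n^2}\quad\text{for }p=3.
\]
Already with two independent lines, the second moment under the best treaty can exceed the OT value by almost $50\%$.\hfill$\diamond$
\end{example}

\begin{example}
Let $h(z)=\|z\|_2^2+\lambda(\sum_iz_i)^2$ with $\lambda>0$, which combines the individual and the aggregate retained losses. This cost is smooth and strictly convex, but violates \eqref{eq:face}. Its Gangbo--McCann map therefore fails to be a contract for some smooth product pair with $\nu\lr\mu$.

The cost $\tilde h(z)=\|z\|_2^2+\lambda\|z\|_1^2$ defines the same problem (R), and is strictly convex and monotone. If $\nu\lr\mu$ and $\mu$ is absolutely continuous with finite second moments, the optimal treaty for $h$ is thus the Gangbo--McCann map for $\tilde h$. So the choice of extension outside $\R^n_+$ matters when (R) is solved through (T).\hfill$\diamond$
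\end{example}

\begin{example}
Let $\nu$ be the law of the quota shares $(\alpha_1X_1,\ldots,\alpha_nX_n)$, with $0<\alpha_i\leq1$. Condition \eqref{eq:holley} holds for densities that are positive on $(0,\infty)^n$ and zero elsewhere, provided that $\log f$ is supermodular and $g/f$ is non-increasing. This covers independent gamma, lognormal and shifted Pareto lines, the distributions used in \cite{aag}.

It also covers dependent lognormal lines. Let $\log X$ be Gaussian with precision matrix $\Lambda$, and put $d_i=-\log\alpha_i$. Then $g/f$ is proportional to $\exp(-\Lambda d\cdot\log x)$. Hence it suffices that $\Lambda_{ij}\leq0$ for $i\neq j$ and $\Lambda d\geq0$. In all these cases, the optimal map for $\|z\|_q^p$ is a reinsurance contract for all $1<p,q<\infty$.\hfill$\diamond$
\end{example}

\section{Conclusion and Outlook}\label{sec:concl}
For several risks, the reduction of the inner reinsurance problem to unconstrained transport can lose an arbitrarily large factor. For product pairs and powers of $\ell^q$ norms we found the worst-case factor exactly. For differentiable costs we determined when there is no loss on product pairs, and when there is none under the likelihood ratio order.

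These results concern classes of pairs, and do not characterize the individual pairs whose optimal map is a contract. Moreover, the densities in Proposition~\ref{prop:construction} oscillate on a fine scale. It would be interesting to know the price on product pairs with log-concave marginals, and the price when only the claims $X_i$ are assumed to be independent and $\nu$ comes from a treaty that is Lipschitz with a fixed constant.

\appendix
\section{Proof of Proposition~\ref{prop:decoupling}}\label{app}
The case $r=1$ is an identity, so let $r>1$. For $\tau\geq0$ and $a,b>0$, put
\begin{align*}
\Delta(a,b)&=(\tau+a+b)^r-(\tau+a)^r-(\tau+b)^r+\tau^r\\
&=r(r-1)\int_0^a\!\!\int_0^b(\tau+s+t)^{r-2}\,dt\,ds.
\end{align*}

\step{Step 1. If $0<\lambda<1$ and $\lambda a^r+(1-\lambda)b^r=1$, then $4\lambda(1-\lambda)\Delta(a,b)\leq\Delta(1,1)$.}
The integral formula gives $\Delta(d,d)\leq\Delta(1,1)$ for $d\leq1$, and $\Delta(d,d)\leq d^{\max(r,2)}\Delta(1,1)$ for $d>1$. It therefore suffices to find $d$ such that $\Delta(a,b)\leq\Delta(d,d)$ and, if $d>1$, also $4\lambda(1-\lambda)d^{\max(r,2)}\leq1$.

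For $r\geq2$, take $d=(a+b)/2$. Convexity of $t\mapsto(\tau+t)^r$ gives $\Delta(a,b)\leq\Delta(d,d)$. Convexity of $t^{r/2}$ and the Cauchy--Schwarz inequality give
\[
4d^r\leq\big(a^{r/2}+b^{r/2}\big)^2\leq\big(\lambda a^r+(1-\lambda)b^r\big)\Big(\frac1\lambda+\frac1{1-\lambda}\Big)=\frac1{\lambda(1-\lambda)}.
\]

For $1<r<2$, take $d=\sqrt{ab}$ and assume $a\geq b$. The domains of integration of $\Delta(a,b)$ and $\Delta(d,d)$ differ by the rectangles $[d,a]\times[0,b]$ and $[0,d]\times[b,d]$, which have the same area. Parametrize them by
\[
\big(d+(a-d)u,\ bv\big)\quad\text{and}\quad\big(dv,\ b+(d-b)u\big),\qquad u,v\in[0,1].
\]
The coordinate sum of the first point exceeds that of the second by $(d-b)(1-v)+(a+b-2d)u\geq0$. The integrand is decreasing in this sum, so $\Delta(a,b)\leq\Delta(d,d)$. The arithmetic-geometric mean inequality gives $4\lambda(1-\lambda)d^{2r}\leq1$, and $d^2\leq d^{2r}$ for $d>1$.

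\step{Step 2. Let $I_i$ be independent Bernoulli variables with means $\theta_i$ such that $\sum_i\theta_i=1$, and let $a_i\geq0$. Then
\begin{equation}\label{eq:bern}
\E\Big[\Big(\sum_ia_iI_i\Big)^r\Big]\leq\E[N_n^r]\sum_i\theta_ia_i^r.
\end{equation}}
By continuity, we may assume that all $\theta_i$ and $a_i$ are positive. Choose $i\neq j$, and replace both $(\theta_i,a_i)$ and $(\theta_j,a_j)$ by $(\bar\theta,\bar a)$, where
\[
2\bar\theta=\theta_i+\theta_j,\qquad2\bar\theta\bar a^r=\theta_ia_i^r+\theta_ja_j^r.
\]
The right-hand side of \eqref{eq:bern} does not change. We show that the left-hand side does not decrease. By homogeneity we may take $\bar a=1$. Conditionally on the sum $\tau$ of the other terms, the left-hand side is
\[
\tau^r+\theta_i\phi(a_i)+\theta_j\phi(a_j)+\theta_i\theta_j\Delta(a_i,a_j),\qquad\phi(a)=(\tau+a)^r-\tau^r.
\]
As a function of $a^r$, the quantity $\phi(a)$ has the non-increasing derivative $(1+\tau/a)^{r-1}$, so it is concave. Hence $\theta_i\phi(a_i)+\theta_j\phi(a_j)\leq2\bar\theta\phi(1)$. Step 1 with $\lambda=\theta_i/(2\bar\theta)$ gives $\theta_i\theta_j\Delta(a_i,a_j)\leq\bar\theta^2\Delta(1,1)$, as required.

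The operation replaces two of the $n$ points $(\theta_k,\theta_ka_k^r)\in\R^2$ by their midpoint. Apply it repeatedly to two points at maximal distance. Each application lowers the sum of squared distances to the barycenter by half the squared diameter, so all points converge to the barycenter. There $\theta_k=1/n$ and all $a_k$ are equal, and \eqref{eq:bern} is an equality. This proves \eqref{eq:bern}.

\step{Step 3. The general case.}
Let $S=\sum_i\xi_i$, and assume $\E[S^r]<\infty$. Choose a random index $J$ with $\PP(J=i\mid\xi)=\xi_i/S$, setting $J=1$ if $S=0$. Put $\eta_i=S1_{\{J=i\}}$. Since $\E[\eta_i\mid\xi]=\xi_i$, Jensen's inequality applied to one independent coordinate at a time gives
\[
\E\Big[\Big(\sum_i\xi_i^\perp\Big)^r\Big]\leq\E\Big[\Big(\sum_i\eta_i^\perp\Big)^r\Big].
\]
Write $\eta_i^\perp=I_iS_i$, where $I_i$ is Bernoulli with mean $\theta_i=\PP(J=i)$, $S_i$ has the law of $S$ given $J=i$, and all these variables are independent. (Take $S_i=0$ if $\theta_i=0$.) Let $a_i=\E[S_i^r]^{1/r}$. Minkowski's inequality conditionally on $I_1,\ldots,I_n$, followed by \eqref{eq:bern}, yields
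\[
\E\Big[\Big(\sum_iI_iS_i\Big)^r\Big]\leq\E\Big[\Big(\sum_ia_iI_i\Big)^r\Big]\leq\E[N_n^r]\sum_i\theta_ia_i^r=\E[N_n^r]\,\E[S^r].
\]
This completes the proof.\qed

\end{document}
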